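\documentclass[aps,pra,11pt,tightenlines,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\DIST}{\textnormal{Disturbance}}
\newcommand{\ERR}{\textnormal{Err}}
\newcommand{\Jac}{\mathrm{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{\large How much adaptivity does it take to learn\\ a pure quantum state with minimal disturbance?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A learner receives $T$ copies of an unknown $d$-dimensional pure state, applies an arbitrary quantum instrument to each copy, and releases it at once. The learner knows $T$, has only classical memory, and chooses its instruments in $B$ batches. We determine, up to universal constant factors, the least expected cumulative disturbance with which it can reach expected final infidelity $\varepsilon$. The result covers all $d$ and $B$, and all $\varepsilon$ between a constant multiple of $d/T$ and a small constant. At the sample-optimal end $\varepsilon=\Theta(d/T)$ of this range, the answer is
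\[
d\,(T/d)^{1/(2^{\lfloor B/2\rfloor}+2^{\lceil B/2\rceil}-2)} ,
\]
so $2\log_2\log_2(T/d)\pm O(1)$ batches are necessary and sufficient for disturbance $O(d)$. For qubits we also solve two variants. Unital instruments, which include projective measurements, have optimal disturbance $\Theta(B(\varepsilon^{-1/B}-1))$. Joint instruments on a fixed number $m$ of copies replace the leading factor $2$ in the number of batches by $1+1/\log_2(m+1)$.
\end{abstract}

\maketitle

\section{Introduction}

We study tomography of a source whose output is also needed for something else. The copies pass the learner one by one, and whatever a measurement does to a copy is passed on to its next user. The learner wants an accurate description of the state and a small total disturbance. Knowledge of the state makes gentler measurements possible, so there is an advantage in stopping from time to time to process the data and retune the apparatus. In this paper we compute how large that advantage is.

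The setting is due to Lumbreras, Terekhov and Tomamichel~\cite{LTT}, who built on the quantum bandit model of~\cite{LHT}. Their learner measures each of $T$ copies of a pure qubit state $\psi$ along an adaptively chosen direction $\psi_t$. The cumulative disturbance is at most twice the regret $\sum_t(1-|\langle\psi|\psi_t\rangle|^2)$. They achieve regret $O(\log^2T)$ and infidelity $O(\log T/T)$ using $O(T/\log T)$ adaptive batches, and they prove a regret lower bound of $\Omega(d\log(T/d))$ in dimension $d$. Lumbreras and Tomamichel~\cite{LT26} later obtained regret $O(d^3\log^2T)$ and infidelity $O(d^3\log T/T)$ in every dimension. All these bounds concern two-outcome measurements defined by a rank-one projector.

Reference~\cite{LTT} asks how much adaptivity the task requires. It also asks what weak or gentle measurements can achieve, and suggests that adaptivity will remain essential for them. We treat the two problems together:

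\begin{center}
\textit{If every single-copy instrument is allowed, but the instruments must be chosen\\ in $B$ batches, what is the least disturbance with which a pure state can be learned?}
\end{center}

Earlier work on information and disturbance does not answer this. The fidelity trade-offs of~\cite{Banaszek,BD,MF} concern one operation on all available copies, so the final estimate can be used to repair every copy. Our learner has no access to a copy once it has been released. Gentle measurements~\cite{AR} and locally gentle tomography~\cite{BJS} constrain the damage for every outcome and every state in a prescribed set. We charge only for the expected damage to the actual state, which can fall quickly as the estimate improves. Limited adaptivity is well understood for classical bandits, where about $\log_2\log_2T$ batches suffice for the minimax rate, up to logarithmic factors~\cite{Perchet,Gao}. The recursion behind that result turns out to govern only the second half of an optimal quantum protocol.

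\textbf{Challenges.} For a projective measurement, the measurement direction is itself an estimate of the state, and this is what drives the lower bound of~\cite{LTT}. A general instrument has no such direction. It can be arbitrarily weak, and it can rotate the copy according to the outcome. In high dimension it can also concentrate on a few coordinates and leave a very anisotropic posterior. A lower bound has to cover all of these strategies. It must also avoid losing a constant factor for each batch, since the interesting values of $B$ grow with $T$. We address the following questions.

\begin{itemize}
\item \textbf{Question 1.} \textit{How does the optimal disturbance depend on the dimension, the number of copies, the accuracy and the number of batches?}
\item \textbf{Question 2.} \textit{How does the answer change if we restrict the learner to projective or ordinary weak measurements, or allow it to measure several copies jointly?}
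\end{itemize}

\section{Main results}

Throughout, the state is pure, $T$ and $\varepsilon$ are known in advance, the learner's memory is classical, and copies may be left unmeasured. Accuracy is required of the final estimate only. Error and disturbance are expectations, maximized over the unknown state. Our answer to Question~1 is the following.

\begin{theorem}[informal]\label{th:main}
Let $N=T/d$, and let $\varepsilon$ lie between a large constant times $1/N$ and a small constant. With arbitrary single-copy instruments chosen in $B$ batches, the least cumulative disturbance compatible with infidelity $\varepsilon$ is
\begin{align}\label{eq:main}
\Theta\left(d\,\max_{a+b=B}\left(\frac{N}{(N\varepsilon)^{2^b}}\right)^{\frac{1}{2^a+2^b-2}}\right).
\end{align}
The maximum is over nonnegative integers, and all constants are universal.
\end{theorem}

The formal statements are Theorems~\ref{th:upper} and~\ref{th:lower}. For $\varepsilon=\Theta(1/N)$ the maximum is attained, up to a constant, by splitting $B$ evenly. This gives
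\begin{align}
\Theta\left(d\,N^{1/(2^{\lfloor B/2\rfloor}+2^{\lceil B/2\rceil}-2)}\right).
\end{align}
General instruments therefore remove the dependence on $T$ altogether. The disturbance reaches its minimal order $d$ exactly when $B\ge2\log_2\log_2N-O(1)$. When copies are plentiful, meaning $N\ge\varepsilon^{-2}$, the term $b=0$ is the largest and~\eqref{eq:main} becomes $\Theta(d\,\varepsilon^{-1/(2^B-1)})$. Extra copies thus halve the number of batches needed for disturbance $O(d)$, and no supply of copies reduces it further.

For qubits we answer Question~2. An instrument is \emph{unital} if, averaged over its outcomes, it preserves the maximally mixed state. This includes projective measurements and all weak measurements with Hermitian Kraus operators.

\begin{theorem}[informal]\label{th:variants}
Let $d=2$, and let $\varepsilon$ lie between a large constant times $1/T$ and a small constant.
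\begin{enumerate}
\item With unital single-copy instruments the optimal disturbance is $\Theta(B(\varepsilon^{-1/B}-1))$, and projective measurements attain it. It is $\Omega(\log(1/\varepsilon))$ for all $T$ and $B$.
\item With arbitrary instruments on blocks of $m$ copies, \eqref{eq:main} holds with $2^a+2^b-2$ replaced by $\frac{(m+1)^a-1}{m}+2^b-1$. Here all constants may depend on $m$.
\end{enumerate}
\end{theorem}

These are Theorems~\ref{th:unital} and~\ref{th:block}. The first shows that, for qubits, weakening the measurements of~\cite{LTT} cannot remove the logarithm as long as they stay unital. Table~\ref{tab} compares the three models.

\begin{table}[h]
\begin{tabular}{l|cccccc}
Number of batches $B$ & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
Unital single-copy instruments ($d=2$) & $1$ & $1/2$ & $1/3$ & $1/4$ & $1/5$ & $1/6$\\
All single-copy instruments (any $d$) & $1$ & $1/2$ & $1/4$ & $1/6$ & $1/10$ & $1/14$\\
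All two-copy instruments ($d=2$) & $1$ & $1/2$ & $1/4$ & $1/7$ & $1/11$ & $1/19$
\end{tabular}
\caption{The exponent of $T$ in the optimal disturbance of sample-optimal tomography.}\label{tab}
\end{table}

We now explain where~\eqref{eq:main} comes from.

\begin{enumerate}
\item \textbf{Algorithm.} We apply amplitude damping of strength $\eta$ toward the current estimate and measure what leaks out. If the estimate has infidelity $\delta$, a copy is disturbed by at most $\eta\delta^2+\eta^2\delta$. Improving the infidelity from $1/x$ to $1/x'$ with about $T$ copies then costs about
\begin{align}\label{eq:twoterms}
d\left(\frac{x'}{x^2}+\frac{x'^2}{Nx}\right).
\end{align}
At cost $O(d)$, the first term allows $x$ to be squared, and the second allows $N/x$ to be replaced by its square root. The first limit applies early and the second late. Each phase lasts about $\log_2\log_2N$ batches.

\item \textbf{Lower bound.} We show that every protocol obeys both limits, with $x$ replaced by a normalized determinant of the Fisher information matrix of the posterior. The first limit holds because the disturbance dominates a sum of squares of quadratic polynomials, and these cannot be small on a smooth posterior. The second holds because extracting information contracts the set of states. The contraction is the derivative of a displacement whose size is bounded by the disturbance.
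\end{enumerate}

Several ingredients come from earlier work. Reading out qubits through their decay toward a preliminary estimate appears in~\cite{GJK}, and tapping a signal and correcting it is a standard way to limit the disturbance of coherent states~\cite{Andersen}. Our estimator adapts the uniform-POVM estimator of~\cite{GKKT}, and the late part of our schedule follows the grids of~\cite{Perchet,Gao}. The lower bound belongs to the van Trees method~\cite{GL}. Chen, Gong, Ye and Zhang~\cite{CGYZ} follow the posterior Fisher information across adaptive rounds, and use it to bound the posterior density, in their $\log\log$ lower bound for Gaussian tomography. Liu, Li and Lui~\cite{LLL} combine the posterior Fisher matrix with an auxiliary Gaussian observation in a lower bound for quantum linear bandits. We use both ideas. Our additions are the two dimension-free inequalities that tie this matrix to the disturbance of an arbitrary instrument, and a protocol that matches them.

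\subsection{Outlook and open problems}

The algorithms of~\cite{LTT,LT26} use simpler measurements than ours and provide a nearly optimal rate in $t$ at every intermediate time $t$. We make no such claim about intermediate estimates. Their regret lower bound concerns rank-one projective measurements and is consistent with Theorem~\ref{th:main}.

We leave open the dimension dependence in Theorem~\ref{th:variants}, and the case of blocks whose size grows with $T$. We have also made no attempt to optimize constants. It would be interesting to know the exact least total disturbance with which a qubit can be learned to arbitrary precision.

\section{The model}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. The Jacobian of a map $f$ is $\Jac f$. Pure states are unit vectors in $\mathbb{C}^d$, with $d\ge2$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

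\subsection{Instruments, batches and disturbance}

An \emph{instrument} is a family of Kraus operators $(K_y)$ on $\mathbb{C}^d$ with $\sum_yK_y^\dagger K_y=I$. Outcomes may be continuous, in which case sums over $y$ are integrals. The outcome $y$ has probability, or density, $p_y=|K_y\psi|^2$. The disturbance is the expected infidelity of the post-measurement state,
\begin{align}\label{eq:Delta}
\Delta(\psi)=1-\sum_y|\bra{\psi}K_y\ket{\psi}|^2 .
\end{align}
For pure states this agrees with both notions of disturbance in~\cite{LTT}. Taking one Kraus operator per outcome loses no generality, since revealing the Kraus index does not change $\Delta$.

\begin{definition}
A \emph{$B$-batch protocol} with $T$ copies proceeds as follows. Before batch $k=1,\dots,B$, the learner chooses a number $t_k\ge0$ and one instrument for each of $t_k$ fresh copies. The choices are measurable functions of private randomness and the outcomes of earlier batches, and $\sum_kt_k\le T$ always. After batch $B$ the learner outputs a pure state $\hat\psi$. We let $\DIST$ be the sum of~\eqref{eq:Delta} over all instruments used, and $\ERR=1-|\langle\psi|\hat\psi\rangle|^2$.
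\end{definition}

The quantity of interest is
\begin{align}
D^*(d,T,\varepsilon,B)=\inf\Big\{\sup_\psi\EX_\psi[\DIST]\ :\ \sup_\psi\EX_\psi[\ERR]\le\varepsilon\Big\},
\end{align}
where the infimum is over $B$-batch protocols with $T$ copies.

\subsection{The rate function}

For integers $p\ge2$ and $B\ge1$ we set $\sigma_a=(p^a-1)/(p-1)$ and
\begin{align}\label{eq:Phi}
\Phi^{(p)}_B(N,\varepsilon)=\max_{a+b=B}\left(\frac{N}{(N\varepsilon)^{2^b}}\right)^{\frac{1}{\sigma_a+2^b-1}} .
\end{align}
Thus~\eqref{eq:main} is $\Theta(d\,\Phi^{(2)}_B(N,\varepsilon))$. We use two properties without further comment. First, the term $b=0$ shows that $\Phi^{(p)}_B\ge1$ when $\varepsilon\le1$. Second, $2^b\le2(\sigma_a+2^b-1)$ whenever $a+b\ge1$. Hence changing $N$ or $\varepsilon$ by a factor $\lambda\ge1$ changes $\Phi^{(p)}_B$ by a factor of at most $\lambda^2$, whatever the value of $B$.

\section{Algorithm}\label{sec:upper}

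\subsection{A damping instrument}

Fix a unit vector $\phi$, the current estimate, and a strength $\eta\in(0,1]$. Let $P=\proj{\phi}$. For an input $\psi$ write $w=(I-P)\psi$ and $\delta=|w|^2$. The instrument $\mathcal M(\phi,\eta)$ first applies the isometry
\begin{align}
V\psi=\big(P\psi+\sqrt{1-\eta}\,w\big)\otimes\phi+\sqrt\eta\;\phi\otimes w
\end{align}
and releases the first register. Let $S=\sqrt\eta\,P+(I-P)$. The second register is measured with the POVM consisting of $d\,S\proj{u}S\,\mathrm du$, where $\mathrm du$ is the uniform probability measure on unit vectors, and the remaining element $I-S^2$. We record the matrix
\begin{align}
Y=P+\frac1\eta\big((d+1)\proj{u}-I-P\big)
\end{align}
if the outcome is a vector $u$, and $Y=P$ otherwise.

\begin{lemma}\label{lem:damping}
There is a universal constant $C_0\ge1$ such that the following hold for all $\psi$, $\phi$ and $\eta$.
\begin{enumerate}
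\item The instrument $\mathcal M(\phi,\eta)$ satisfies $\Delta(\psi)\le\eta\delta^2+\eta^2\delta$.
\item Apply it to $t$ copies, and let $\phi'$ be a top eigenvector of the average $\bar Y$ of the records. Then $\delta'=1-|\langle\psi|\phi'\rangle|^2$ satisfies $\EX[\delta'^2]\le\big(C_0d/(\eta t)\big)^2$.
\end{enumerate}
\end{lemma}

The second bound does not depend on $\delta$. A bad estimate therefore raises the disturbance of the next batch only.

\begin{proof}
Put $\gamma=1-\sqrt{1-\eta}$, so that $\gamma\le\eta=2\gamma-\gamma^2$. We have $(\bra\psi\otimes I)V\psi=(1-\gamma\delta)\phi+\sqrt\eta\langle\psi|\phi\rangle w$. Therefore
\begin{align}
\Delta=1-(1-\gamma\delta)^2-\eta\delta(1-\delta)=\eta\delta^2+\gamma^2\delta(1-\delta),
\end{align}
which proves the first claim.

The second register is in the state $\tau=(1-\eta\delta)P+\sqrt\eta\,(P\psi w^\dagger+w\psi^\dagger P)+\eta ww^\dagger$. It follows that
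\begin{align}
S\tau S=\eta X,\qquad X=\proj\psi+(1-\eta)\delta P,\qquad \Tr X\le2 .
\end{align}
The outcome $u$ thus has density $\eta d\bra uX\ket u$. The identity $\int d\bra uX\ket u\proj u\,\mathrm du=(X+I\Tr X)/(d+1)$ gives
\begin{align}
\EX Y=P+X-P\Tr X=\proj\psi .
\end{align}

Fix a unit vector $e$ and let $\zeta=\eta\bra e(Y-P)\ket e$. Then $|\zeta|\le2+2d|\langle e|u\rangle|^2$ on outcome $u$, and $\zeta=0$ on the remaining outcome. Every unit vector $e$ satisfies $\int(d|\langle e|u\rangle|^2)^j\mathrm du\le j!$. Diagonalizing $X$ and applying H\"older's inequality, we obtain $\EX|\zeta|^j\le\eta\,C^jj!$ for all $j\ge2$. Under this moment condition, Bernstein's inequality~\cite[Theorem 2.10]{BLM} says that the average of $t$ independent copies of $\zeta$ deviates from its mean by $\eta s$ or more with probability at most $2\exp(-c\eta ts^2)$, for $0<s\le1$. A union bound over a $1/4$-net of at most $9^{2d}$ unit vectors shows that $E=\bar Y-\proj\psi$ satisfies
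\begin{align}
\Pr(\|E\|\ge s)\le2\cdot9^{2d}\exp(-c\eta ts^2),\qquad 0<s\le1 .
\end{align}
The top eigenvalue $\lambda$ of $\bar Y$ is at least $1-\|E\|$, and $\lambda(I-\proj\psi)\phi'=(I-\proj\psi)E\phi'$. Hence $\sqrt{\delta'}\le2\|E\|$ when $\|E\|\le1/2$, and the same bound is trivial otherwise. So $\Pr(\delta'\ge s)\le\exp(Cd-c\eta ts)$ for all $s>0$. Integrating this tail proves the second claim.
\end{proof}

\subsection{Choosing the batches}

We next choose a target precision $x_k$ and a normalized size $\nu_k$ for each batch. The costs will decay geometrically from both ends of the schedule, so that their sum carries no factor of $B$. We treat a general exponent $p$ for use in Section~\ref{sec:qubit}.

\begin{lemma}\label{lem:schedule}
Let $1/N\le\varepsilon<1$ and $\mu=\Phi_B^{(p)}(N,\varepsilon)$. There are $B'\le B$, numbers $1=x_0<x_1<\dots<x_{B'}=1/\varepsilon$ and numbers $\nu_k\ge x_k$ such that
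\begin{align}
\sum_{k=1}^{B'}\nu_k\le6N,\qquad\sum_{k=1}^{B'}\left(\frac{x_k}{x_{k-1}^p}+\frac{x_k^2}{\nu_kx_{k-1}}\right)\le72\mu .
\end{align}
\end{lemma}

\begin{proof}
Define a forward and a backward sequence by
\begin{align}
f_a=2^a\mu^{\sigma_a},\qquad h_b=4^{-b}\mu^{1-2^b}N(N\varepsilon)^{-2^b}.
\end{align}
Then $f_0=1$ and $h_0=1/\varepsilon$, and the definition of $\mu$ gives $h_b\le f_a$ whenever $a+b=B$. Direct computation shows
\begin{align}\label{eq:fh}
2f_{k-1}\le f_k\le2^{2-k}\mu f_{k-1}^p,\qquad h_b\ge4h_{b+1},\qquad h_b^2=4^{1-b}\mu Nh_{b+1}.
\end{align}
Let $\theta=(N/\mu)^{1/(2p-1)}$. Let $a$ be the least index in $\{0,\dots,B\}$ with $f_a\ge\theta$, or $a=B$ if there is none. Set $x_k=f_k$ for $k\le a$ and $x_k=\max\{f_a,h_{B-k}\}$ for $k\ge a$. The two definitions agree at $k=a$, the sequence is nondecreasing, and $x_B\ge1/\varepsilon$.

Put $u_k=x_k/x_{k-1}^p$ and $s_k=x_k/\sqrt{Nx_{k-1}}$, so that $\sqrt\mu\,s_k=u_k(x_{k-1}/\theta)^{p-1/2}$. For $1\le k\le a$ we have $x_{k-1}<\theta$, and~\eqref{eq:fh} gives
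\begin{align}
\sqrt\mu\,s_k\le u_k\le2^{2-k}\mu .
\end{align}
Suppose $k>a$ and $x_k>x_{k-1}$, and write $b=B-k$. Then $x_k=h_b$ and $x_{k-1}\ge\max\{\theta,h_{b+1}\}$, so
\begin{align}
u_k\le\sqrt\mu\,s_k\le2^{1-b}\mu .
\end{align}
Delete the steps with $x_k=x_{k-1}$. End the sequence at its first term that is at least $1/\varepsilon$, and lower that term to $1/\varepsilon$. The remaining steps satisfy $\sum u_k\le8\mu$ and $\bar s:=\sum s_k\le8\sqrt\mu$. The geometric growth in~\eqref{eq:fh} gives $\sum x_k\le(1+2+\tfrac43)/\varepsilon\le5N$.

Finally set $\nu_k=x_k+Ns_k/\bar s$. Then $\sum\nu_k\le6N$, and $\sum x_k^2/(\nu_kx_{k-1})=\sum Ns_k^2/\nu_k\le\bar s^2\le64\mu$.
\end{proof}

\subsection{Disturbance analysis}

The algorithm is as follows.

\begin{enumerate}
\item Take $(x_k,\nu_k)$ from Lemma~\ref{lem:schedule} with $p=2$ and with $T/(12C_0d)$ in place of $N$. Choose any unit vector $\phi_0$.
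\item For $k=1,\dots,B'$, set $t_k=\lceil C_0d\,\nu_k\rceil$ and $\eta_k=C_0d\,x_k/t_k$. Apply $\mathcal M(\phi_{k-1},\eta_k)$ to $t_k$ copies, and let $\phi_k$ be a top eigenvector of the average record of this batch.
\item Output $\phi_{B'}$.
\end{enumerate}

\begin{theorem}\label{th:upper}
For all $d\ge2$, $B\ge1$ and $12C_0d/T\le\varepsilon<1$,
\begin{align}
D^*(d,T,\varepsilon,B)\le Cd\,\Phi_B^{(2)}(T/d,\varepsilon).
\end{align}
\end{theorem}

\begin{proof}
We have $\eta_k\le1$ and $\sum t_k\le2C_0d\sum\nu_k\le T$, so the algorithm is a valid protocol. Let $\delta_k$ be the infidelity of $\phi_k$. Lemma~\ref{lem:damping} gives $\EX\delta_k^2\le x_k^{-2}$, and this also holds for $k=0$. In particular the expected final error is at most $\varepsilon$. The expected disturbance of batch $k$ is at most
\begin{align}
t_k\big(\eta_k\EX\delta_{k-1}^2+\eta_k^2\EX\delta_{k-1}\big)\le C_0d\left(\frac{x_k}{x_{k-1}^2}+\frac{x_k^2}{\nu_kx_{k-1}}\right).
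\end{align}
Summing over $k$ with Lemma~\ref{lem:schedule} completes the proof.
\end{proof}

\section{Disturbance lower bound}\label{sec:lower}

It is enough to consider real states near a fixed vector $e_0$. Let $n=d-1$, identify $\mathbb R^n$ with the real span of $e_1,\dots,e_n$, and set
\begin{align}
\chi=e_0+z,\qquad\psi_z=\chi/|\chi|,\qquad z\in\mathbb R^n,\ |z|\le1 .
\end{align}
We regard $p_y$ and $\Delta$ as functions of $z$. The Fisher information matrix of an instrument is $F(z)=\sum_{y:p_y>0}\nabla p_y\nabla p_y^\tp/p_y$.

\subsection{Information and disturbance of one batch}

\begin{lemma}\label{lem:batch}
Consider a batch of $t$ instruments, and let $F$ and $\Delta$ be the sums of their Fisher matrices and of their disturbances. There are a smooth map $g:\mathbb R^n\to\mathbb R^n$ and maps $Q_j:\mathbb R^n\to\mathbb R^n$ of the form
\begin{align}\label{eq:Q}
Q_j(z)=c_j+A_jz-(\beta_j\cdot z)\,z
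\end{align}
such that, with $M=\sum_j\beta_j\beta_j^\tp$, the following hold for $|z|\le1$ and $v\in\mathbb R^n$:
\begin{gather}
\sum_j|Q_j|^2\le4\Delta,\qquad M\preceq tI,\qquad F\preceq4tI,\label{eq:b0}\\
F\preceq C\Big(M+\sum_j\Jac Q_j^\tp\,\Jac Q_j+\Delta I\Big),\label{eq:b1}\\
|g|^2\le t\Delta,\qquad v^\tp Fv\le-8\,v^\tp(\Jac g)v+C\sqrt{t\Delta}\,|v|^2 .\label{eq:b2}
\end{gather}
\end{lemma}

\begin{proof}
It suffices to treat $t=1$. For a batch we then concatenate the lists $(Q_j)$, add the maps $g$, and use Cauchy--Schwarz in~\eqref{eq:b2}.

A dot denotes the derivative in direction $v$. We have $\dot\psi\perp\psi$, $|\dot\psi|\le|v|$ and $|\ddot\psi|\le C|v|^2$. Decompose
\begin{align}
K_y\psi=\alpha_y\psi+\xi_y,\qquad\xi_y\perp\psi .
\end{align}
Stacking over $y$ gives an isometry $V$ with $V\psi=\alpha\otimes\psi+\xi$, where $|\xi|^2=\Delta=1-|\alpha|^2$. Now $v^\tp Fv$ is four times the sum of the squared derivatives of $\sqrt{p_y}$. Writing $\sqrt{p_y}=|K_y\psi|$ gives $F\preceq4I$. Writing $\sqrt{p_y}=|(\alpha_y,\xi_y)|$ gives
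\begin{align}\label{eq:Fsplit}
v^\tp Fv\le4\big(|\dot\alpha|^2+|\dot\xi|^2\big).
\end{align}
We bound the right side in two ways.

First let $k_y=\bra{e_0}K_y\ket\chi$ and $Q_y=K_y\chi-k_y\chi$. This vector is orthogonal to $e_0$. It is a polynomial of degree at most two in $z$, with quadratic part $-\bra{e_0}K_y\ket z\,z$. We take the $Q_j$ to be the real and imaginary parts of the $Q_y$. Then
\begin{align}
v^\tp Mv=\sum_y|\dot k_y|^2=\sum_y|\bra{e_0}K_y\ket v|^2\le|v|^2 .
\end{align}
Moreover,
\begin{align}\label{eq:alphaQ}
\alpha_y=k_y+\frac{\langle\psi|Q_y\rangle}{|\chi|},\qquad\xi_y=\frac{(I-\proj\psi)Q_y}{|\chi|}.
\end{align}
Since $Q_y\perp e_0$, we have $|\langle\psi|Q_y\rangle|\le|z||Q_y|/|\chi|$. Hence $|\xi_y|^2\ge|Q_y|^2/|\chi|^4\ge|Q_y|^2/4$, which completes~\eqref{eq:b0}. Differentiating~\eqref{eq:alphaQ} gives $|\dot\alpha_y|+|\dot\xi_y|\le C(|\dot k_y|+|\dot Q_y|+|v||Q_y|)$. With~\eqref{eq:Fsplit} this proves~\eqref{eq:b1}.

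Second, take the squared norm of $V\dot\psi=\dot\alpha\otimes\psi+\alpha\otimes\dot\psi+\dot\xi$. Using $\langle\psi|\dot\xi_y\rangle=-\langle\dot\psi|\xi_y\rangle$, we find
\begin{align}\label{eq:balance}
|\dot\alpha|^2+|\dot\xi|^2=\Delta|\dot\psi|^2+2\operatorname{Re}\langle\dot\alpha\otimes\dot\psi|\xi\rangle-2\operatorname{Re}\langle\alpha\otimes\dot\psi|\dot\xi\rangle .
\end{align}
Define $g$ by $v\cdot g=\operatorname{Re}\langle\alpha\otimes\dot\psi|\xi\rangle$, which is linear in $v$. Then $|g|\le\sqrt\Delta$ and
\begin{align}
v^\tp(\Jac g)v=\operatorname{Re}\langle\alpha\otimes\dot\psi|\dot\xi\rangle+\operatorname{Re}\langle\dot\alpha\otimes\dot\psi+\alpha\otimes\ddot\psi|\xi\rangle .
\end{align}
Because $|\dot\alpha|\le2|v|$ and $\Delta\le\sqrt\Delta$, the right side of~\eqref{eq:balance} is at most $-2v^\tp(\Jac g)v+C\sqrt\Delta|v|^2$. This proves~\eqref{eq:b2}.
\end{proof}

\subsection{Fisher information of the posterior}

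Fix $R\in(0,1]$. No constant in this subsection depends on $R$. Call a probability density $q$ on $\mathbb R^n$ \emph{regular} if $\sqrt q$ is Lipschitz and supported in the ball $|z|\le R$. Let $\Sigma$ be its covariance matrix, and define
\begin{align}
J=\EX_q\big[\nabla\log q\,\nabla\log q^\tp\big],\qquad G=\frac{(\det J)^{1/n}}{n}.
\end{align}
The matrix $J$ is finite and positive definite. The number $G$ plays the role of the precision $x$ in~\eqref{eq:twoterms}. We need three standard facts.

\emph{Cram\'er--Rao inequality.} For a smooth vector-valued $f$, integration by parts gives $\EX_q\Jac f=-\EX_q[f\,\nabla\log q^\tp]$. The matrix Cauchy--Schwarz inequality then gives
\begin{align}\label{eq:CR}
(\EX_q\Jac f)J^{-1}(\EX_q\Jac f)^\tp\preceq\EX_q[ff^\tp].
\end{align}
Taking $f=z-\EX_qz$ and using the inequality of arithmetic and geometric means (AM--GM), we get
\begin{align}\label{eq:chain}
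J^{-1}\preceq\Sigma,\qquad1/G\le\Tr J^{-1}\le\Tr\Sigma\le R^2\le1 .
\end{align}

\emph{Updating.} Suppose that $z\sim q$ and that we make an observation with Fisher matrix $F$. Our observations will be outcomes of batches, or linear functions of $z$ with Gaussian noise. In both cases the posterior $q'$ is regular. Its score is $\nabla\log q+\nabla\log p_y$, and the second term has mean zero given $z$. Hence
\begin{align}\label{eq:update}
\EX J'=J+\EX_qF,\qquad\EX G'\le\frac{\det(J+\EX_qF)^{1/n}}{n}\le G\Big(1+\frac{\Tr(J^{-1}\EX_qF)}{n}\Big),
\end{align}
where we used the concavity of $\det^{1/n}$ and AM--GM.

\emph{Bounded density.} In one dimension, Cauchy--Schwarz gives
\begin{align}\label{eq:sup}
\sup q\le\frac12\int\Big|\frac{\mathrm dq}{\mathrm dz}\Big|\,\mathrm dz\le\frac{\sqrt J}{2}.
\end{align}

The next lemma contains the two limits on the progress made in a batch.

\begin{lemma}\label{lem:step}
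Let $q$ be regular. Consider a batch of at most $T$ instruments, with $M$ as in Lemma~\ref{lem:batch}, and put $\kappa=\EX_q\Delta/n$. Let $G'$ be the value of $G$ for the posterior given the outcomes of the batch. Then
\begin{align}
\Tr(J^{-1}M)&\le Cn\,G\kappa,\label{eq:s0}\\
\EX G'&\le G\Big(1+CG\kappa+C_1R^2\,\frac{\Tr(\Sigma M)}{n}\Big),\label{eq:s1}\\
\EX G'&\le\frac Cn\sqrt{G\,(\Tr J+Tn\kappa)},\label{eq:s2}
\end{align}
where $C_1$ is a universal constant.
\end{lemma}

\begin{proof}
\emph{Proof of~\eqref{eq:s0}.} Let $f$ be a quadratic polynomial in one variable with leading coefficient $\lambda\neq0$. Factoring $f$ shows that $\{|f|\le u\}$ has length at most $4\sqrt{u/|\lambda|}$. Consider a density on the line with Fisher information $\iota$. By~\eqref{eq:sup}, it gives this set probability at most $1/2$ when $u=|\lambda|/(16\iota)$. So $\EX f^2\ge\lambda^2/(512\,\iota^2)$.

Fix a map $Q$ of the form~\eqref{eq:Q} with $\beta\ne0$, a coordinate $i$ and a nonzero $w\in\mathbb R^n$. On every line $\tau\mapsto z_0+\tau w$, the $i$th coordinate of $Q$ is quadratic in $\tau$ with leading coefficient $-w_i(\beta\cdot w)$. The Fisher informations of the conditional densities of $\tau$ on these lines have average $w^\tp Jw$. Jensen's inequality gives
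\begin{align}
\EX_q(Q\cdot e_i)^2\ge\frac{w_i^2(\beta\cdot w)^2}{512\,(w^\tp Jw)^2}.
\end{align}
Normalize $e_i$ and $\pm\beta$ to unit vectors $\hat e$ and $\hat\beta$ for the inner product defined by $J^{-1}$, choosing the sign so that $\hat e^\tp J^{-1}\hat\beta\ge0$. Take $w=J^{-1}(\hat e+\hat\beta)$. Then $w_i^2\ge(J^{-1})_{ii}$, $(\beta\cdot w)^2\ge\beta^\tp J^{-1}\beta$ and $w^\tp Jw\le4$. Summing over $i$ and using~\eqref{eq:chain},
\begin{align}
\EX_q|Q|^2\ge c\,\Tr(J^{-1})\,\beta^\tp J^{-1}\beta\ge\frac cG\,\beta^\tp J^{-1}\beta .
\end{align}
Now sum over the $Q_j$ and apply~\eqref{eq:b0}.

\emph{Proof of~\eqref{eq:s1}.} Let $\tilde z=z-\EX_qz$. Then $\Jac Q_j=\EX_q\Jac Q_j-(\beta_j\cdot\tilde z)I-\tilde z\beta_j^\tp$. Applying~\eqref{eq:CR} to the mean term,
\begin{align}
\EX_q\|\Jac Q_j\,J^{-1/2}\|_F^2\le\EX_q|Q_j|^2+2\Tr(J^{-1})\,\beta_j^\tp\Sigma\beta_j+2\Tr(\Sigma)\,\beta_j^\tp J^{-1}\beta_j .
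\end{align}
We insert this into~\eqref{eq:b1} and use~\eqref{eq:b0}, \eqref{eq:chain} and~\eqref{eq:s0}. This gives
\begin{align}
\Tr(J^{-1}\EX_qF)\le Cn\,G\kappa+C_1R^2\Tr(\Sigma M),
\end{align}
and the claim follows from~\eqref{eq:update}.

\emph{Proof of~\eqref{eq:s2}.} By~\eqref{eq:b2} and Jensen's inequality, $\EX_qF\preceq(A+A^\tp)/2$ for
\begin{align}
A=-8\,\EX_q\Jac g+C\sqrt{Tn\kappa}\;I .
\end{align}
By~\eqref{eq:CR} and~\eqref{eq:chain}, $\|AJ^{-1/2}\|_F^2\le CTn\kappa$. If $P$ is positive definite and $W$ is real and antisymmetric, then $\det P\le\det(P+W)$, because the nonzero eigenvalues of $P^{-1/2}WP^{-1/2}$ are purely imaginary and come in conjugate pairs. Therefore
\begin{align}
\det(J+\EX_qF)\le\det(J+A)=\det(J)^{1/2}\det\big(J^{1/2}+AJ^{-1/2}\big).
\end{align}
AM--GM for the squared singular values of the last matrix, together with~\eqref{eq:update}, gives
\begin{align}
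\EX G'\le\frac{\sqrt G}{n}\,\big\|J^{1/2}+AJ^{-1/2}\big\|_F\le\frac{\sqrt G}{n}\sqrt{2\Tr J+CTn\kappa}.
\end{align}
This is~\eqref{eq:s2}.
\end{proof}

\subsection{From one batch to the whole protocol}

The last term in~\eqref{eq:s1} can be large if the posterior has several narrow peaks that are far apart. We control it by conditioning on auxiliary Gaussian observations of $z$. These exist only in the analysis and are not shown to the learner.

\begin{theorem}\label{th:lower}
There are universal constants $c,\varepsilon_0>0$ such that, for all $T\ge d\ge2$, $B\ge1$ and $0<\varepsilon\le\varepsilon_0$,
\begin{align}
D^*(d,T,\varepsilon,B)\ge cd\,\Phi_B^{(2)}(T/d,\varepsilon).
\end{align}
\end{theorem}

\begin{proof}
Fix a universal $R\in(0,1]$ with $C_1R^2\le1/2$, and let $r=R/\sqrt n$. Draw the coordinates of $z$ independently with density $r^{-1}\cos^2(\pi z_i/(2r))$ on $[-r,r]$. This prior is regular, with $J_0=(\pi^2n/R^2)I$ and $G_0=\pi^2/R^2$.

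Fix a protocol with error at most $\varepsilon$, and let $D$ be its expected disturbance under this prior. All posteriors below are conditioned on the learner's randomness, the outcomes so far and the auxiliary observations so far. Given this information, the next batch is fixed. The expectations of the values of $\kappa$ for the $B$ batches add up to $D/n$. A subscript $k$ refers to the posterior after batch $k$.

\emph{Step 1: the final posterior.} For $|z|,|z'|\le1$ we have
\begin{align}
1-|\langle\psi_z|\psi_{z'}\rangle|^2=\frac{|\chi\wedge\chi'|^2}{|\chi|^2|\chi'|^2}\ge\frac{|z-z'|^2}{4}.
\end{align}
Let $\hat z$ be a point of the unit ball for which $\psi_{\hat z}$ is closest to $\hat\psi$ in trace distance. The triangle inequality gives $\EX|z-\hat z|^2\le16\varepsilon$. For any choice of auxiliary observations, \eqref{eq:chain} and Jensen's inequality therefore give
\begin{align}\label{eq:final}
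\EX[1/G_B]\le\EX\Tr\Sigma_B\le16\varepsilon,\qquad\EX\log G_B\ge\log\frac1{16\varepsilon}.
\end{align}

\emph{Step 2: the first $a$ batches.} Fix $a+b=B$. Consider a batch $k\le a$ with $t\ge1$ copies, and let $q$ be the current posterior. Before conditioning on the outcomes, we condition on $Z=z+\zeta$, where $\zeta$ is a fresh centered Gaussian vector with covariance $J^{-1}+I/t$. One prime refers to the posterior after $Z$, and two primes to the posterior after the outcomes as well.

The Fisher matrix of $Z$ is at most $J$ and at most $tI$. So $\EX G'\le2G$ by~\eqref{eq:update}. Since $Z$ is itself an estimator of $z$, we have $\EX\Sigma'\preceq J^{-1}+I/t$. Put $Y=\Tr(\Sigma'M)/n$. Then~\eqref{eq:b0} and~\eqref{eq:s0} give $\EX Y\le CG\kappa+1$. We also have $\EX\kappa'=\kappa$.

Apply~\eqref{eq:s1} to $q'$. Using $G\ge1$,
\begin{align}
\EX[G''\mid Z]\le G'(1+CG'\kappa'+Y)\le(G+G')^2\,(1+C\kappa'+Y/G).
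\end{align}
Take logarithms and apply Jensen's inequality to each factor separately. This yields
\begin{align}\label{eq:rec1}
\EX\log G''\le2\log(3G)+\log\big(C(1+\kappa)\big).
\end{align}
For an empty batch we make no auxiliary observation, and~\eqref{eq:rec1} is trivial.

\emph{Step 3: the last $b$ batches.} Here we make no auxiliary observations. In either phase, a batch of $t$ copies adds at most $5tI$ to $J$ in expectation. Hence $\EX\Tr J_k\le\Tr J_0+5nT\le CnT$ for all $k$. Taking logarithms in~\eqref{eq:s2} and averaging gives, for $k>a$,
\begin{align}\label{eq:rec2}
\EX\log G_k\le\frac12\EX\log G_{k-1}+\frac12\log\Big(\frac{CT}{n}\Big(1+\frac Dn\Big)\Big).
\end{align}

\emph{Step 4: solving the recursions.} Let $\ell_k=\EX\log(G_k/G_0)$ and $N=T/d$. Let $X=C(1+D/n)$ with $C$ sufficiently large. By~\eqref{eq:rec1} and~\eqref{eq:rec2}, with $p=2$,
\begin{align}\label{eq:recs}
\ell_k\le p\,\ell_{k-1}+\log X\quad(k\le a),\qquad\ell_k\le\tfrac12\big(\ell_{k-1}+\log(XN)\big)\quad(k>a).
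\end{align}
The first recursion gives $\ell_a\le\sigma_a\log X$. The second, together with~\eqref{eq:final}, gives
\begin{align}
\log(16G_0XN\varepsilon)\ge\log(XN)-\ell_B\ge2^{-b}\big(\log(XN)-\sigma_a\log X\big).
\end{align}
Rearranging, $X^{\sigma_a+2^b-1}\ge N/(16G_0N\varepsilon)^{2^b}$. The number $X$ does not depend on the split $a+b=B$. Hence
\begin{align}\label{eq:almost}
1+D/n\ge c\,\Phi_B^{(p)}(N,\varepsilon).
\end{align}
It remains to show that $D\ge cn$, uniformly in $B$.

\emph{Step 5: removing the additive constant.} We start again from the prior and use different auxiliary observations. Before the outcomes of each batch, we condition on $Z=M^{1/2}z+\zeta$, where $\zeta$ is a standard Gaussian vector. Its Fisher matrix is $M$. Primes and $Y=\Tr(\Sigma'M)/n\ge0$ have the same meaning as in Step~2. Define
\begin{align}
H=n(\det\Sigma)^{1/n},\qquad U=\log G+\tfrac12\log H .
\end{align}
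By~\eqref{eq:chain}, $1/G\le H\le1$, so $0\le\frac12\log G\le U\le\log G$.

By~\eqref{eq:update} and~\eqref{eq:s0}, $\EX\log G'\le\log G+CG\kappa$. The best affine estimator of $z$ from $Z$ has error covariance $(\Sigma^{-1}+M)^{-1}$, so $\EX\Sigma'\preceq(\Sigma^{-1}+M)^{-1}$. The concavity of $\log\det$ and the inequality $\log(1+s)\ge s/(1+s)$ give
\begin{align}
\log H-\EX\log H'\ge\frac1n\log\det(I+\Sigma M)\ge\frac1n\Tr\big((\Sigma^{-1}+M)^{-1}M\big)\ge\EX Y .
\end{align}
For the outcomes of the batch we use~\eqref{eq:s1}, the bound $C_1R^2\le1/2$, and $\EX[\Sigma''\mid Z]\preceq\Sigma'$. Altogether,
\begin{align}
\EX\big[U'+\tfrac12Y\big]\le U+CG\kappa,\qquad\EX[U''\mid Z]\le U'+\tfrac12Y+CG'\kappa' .
\end{align}

Consider the process with $2B$ steps that equals $U$ between batches and $U'+Y/2$ after each auxiliary observation. It starts at no more than $\log G_0$, and it is always at least $\frac12\log G$ for the current value of $G$. Its conditional drift is at most $C$ times the current value of $G\kappa$. Stop it the first time that $G\ge\Gamma:=G_0^8$. Summing the drifts,
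\begin{align}
\tfrac12\log\Gamma\cdot\Pr(G\text{ reaches }\Gamma)\le\log G_0+2C\Gamma D/n .
\end{align}
Set $\varepsilon_0=1/(32\Gamma)$. By~\eqref{eq:final} and Markov's inequality, $\Pr(G_B<\Gamma)\le1/2$. So the left side is at least $2\log G_0$, and $D\ge n\log G_0/(2C\Gamma)$. Together with~\eqref{eq:almost} and $n\ge d/2$, this proves the theorem.
\end{proof}

\section{Unital and joint instruments for qubits}\label{sec:qubit}

In this section $d=2$. For the lower bounds we keep the prior of Theorem~\ref{th:lower}. Now $n=1$ and $G=J$, and no auxiliary observations are needed. The constant $\varepsilon_0$ may be smaller than before.

\subsection{Unital instruments}

Let $D^*_{\rm u}(T,\varepsilon,B)$ be defined like $D^*(2,T,\varepsilon,B)$, using only instruments with $\sum_yK_yK_y^\dagger=I$.

\begin{theorem}\label{th:unital}
There are universal constants $c,C,\varepsilon_0>0$ such that, for $B\ge1$ and $C/T\le\varepsilon\le\varepsilon_0$,
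\begin{align}
cB\big(\varepsilon^{-1/B}-1\big)\le D^*_{\rm u}(T,\varepsilon,B)\le CB\big(\varepsilon^{-1/B}-1\big).
\end{align}
The upper bound is attained with projective measurements.
\end{theorem}

\begin{proof}
\emph{Lower bound.} With $z=\tan s$, the Bloch vector of $\psi_z$ is $r=(\sin2s,0,\cos2s)$. A unital qubit channel acts on Bloch vectors by a linear contraction $\Lambda$, so its disturbance is $\frac12r^\tp(I-\Lambda)r$. The disturbance of a batch is therefore a positive semidefinite quadratic form in $(\sin2s,\cos2s)$. If $\lambda$ is the larger eigenvalue of this form, then for some $s_0$
\begin{align}
\lambda\sin^2(2s-s_0)\le\Delta\le\lambda .
\end{align}
The set of $z\in[-1,1]$ with $|\sin(2s-s_0)|\le u$ has length at most $Cu$. Taking $u=c/\sqrt J$ and using~\eqref{eq:sup}, we get $\EX_q\Delta\ge c\lambda/J$. The coefficients of each $Q_j$ are fixed linear combinations of its values at $z=-1,0,1$. Hence~\eqref{eq:b0} and~\eqref{eq:b1} give $F\le C\lambda$. By~\eqref{eq:update},
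\begin{align}
\EX J'\le J(1+C\,\EX_q\Delta).
\end{align}
Take logarithms, sum over the batches, and apply Jensen's inequality and~\eqref{eq:final}. With $A=16G_0$ we obtain
\begin{align}
1+CD/B\ge\rho:=(A\varepsilon)^{-1/B}.
\end{align}
If $\varepsilon\le A^{-2}$, then $\tau=A^{1/B}$ is at most $\min\{\rho,A\}$. So $\varepsilon^{-1/B}-1=\tau(\rho-1)+(\tau-1)\le(A+1)(\rho-1)$, which gives the lower bound.

\emph{Upper bound.} As in~\cite{LTT}, we measure along directions slightly displaced from the estimate. Let $r$ and $\hat r$ be the Bloch vectors of the state and the estimate. Suppose that $\delta=|r-\hat r|^2/4$ satisfies $\EX\delta\le\gamma^2\le1$. Complete $\hat r$ to an orthonormal basis by $v_1,v_2$. Measure $t$ copies along each of $\hat r$ and $w_i=(\hat r+\gamma v_i)/\sqrt{1+\gamma^2}$, for $i=1,2$.

Given $\hat r$, each measurement returns $-1$ with probability at most $2(\delta+\gamma^2)$. Its disturbance and its variance are thus $O(\delta+\gamma^2)$. Since $r\cdot v_i=(\sqrt{1+\gamma^2}\,r\cdot w_i-r\cdot\hat r)/\gamma$, linear inversion estimates $r$ with mean squared error $O(\EX[\delta+\gamma^2]/(\gamma^2t))=O(1/t)$. Moving to the nearest unit vector at most doubles the distance to $r$. The expected disturbance of the batch is $O(t\gamma^2)$.

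Let $B'=\min\{B,\lceil\log_2(1/\varepsilon)\rceil\}$ and $\vartheta=\varepsilon^{-1/B'}\ge\sqrt2$. In batch $k\le B'$ take $\gamma^2=\vartheta^{1-k}$ and $t=\lceil C\vartheta^k\rceil$. By induction the expected error after batch $k$ is at most $\vartheta^{-k}$. The protocol uses $O(1/\varepsilon)$ copies and has disturbance $O(B'\vartheta)$. If $B'=B$, this is $O(B(\vartheta-1))$. Otherwise it is $O(\log(1/\varepsilon))$, and $\log(1/\varepsilon)\le B(\varepsilon^{-1/B}-1)$.
\end{proof}

\subsection{Joint instruments on blocks of copies}

Fix $m\ge1$. Each instrument now acts on $m$ fresh copies and releases $m$ qubits. Its disturbance $\Delta$ is the sum of their $m$ expected infidelities. Let $D^*_m(T,\varepsilon,B)$ be the resulting optimum, where $T$ still counts copies. In this subsection all constants may depend on $m$.

\begin{theorem}\label{th:block}
There are $c,C,\varepsilon_0>0$, depending only on $m$, such that for $B\ge1$ and $C/T\le\varepsilon\le\varepsilon_0$,
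\begin{align}
c\,\Phi_B^{(m+1)}(T,\varepsilon)\le D_m^*(T,\varepsilon,B)\le C\,\Phi_B^{(m+1)}(T,\varepsilon).
\end{align}
\end{theorem}

\begin{proof}
Let $p=m+1$ and $\Psi=\psi^{\otimes m}$. For an operator $K$ put $\operatorname{Var}K=|K\Psi|^2-|\bra\Psi K\ket\Psi|^2$. The infidelity of the whole block is $\Delta_{\rm bl}=\sum_y\operatorname{Var}K_y$, and $\Delta_{\rm bl}\le\Delta\le m\Delta_{\rm bl}$.

\emph{Upper bound.} Choose the basis so that the current estimate is $e_0$, and write $\psi=\sqrt{1-\delta}\,e_0+we_1$ with $|w|^2=\delta$. Let $\ket0,\dots,\ket m$ be the Dicke basis of the symmetric subspace. Define $L\ket0=0$ and $L\ket j=\sqrt{j/(m-j+1)}\,\ket{j-1}$ for $j\ge1$, and let $L$ vanish on the orthogonal complement. Then $\|L\|^2=m$. Expanding $\Psi$ in the Dicke basis gives, for $\delta<1$,
\begin{align}
L\Psi=\frac{w}{\sqrt{1-\delta}}\big(\Psi-w^m\ket m\big).
\end{align}
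With $h=1+\delta+\dots+\delta^{m-1}$ it follows, also for $\delta=1$ by continuity, that
\begin{align}\label{eq:moments}
\langle L\rangle=w\sqrt{1-\delta}\,h,\qquad\langle L^\dagger L\rangle=\delta h,\qquad\operatorname{Var}L=\delta^{p}h .
\end{align}
For $0<\eta\le1/(2p)$ use the five Kraus operators
\begin{align}
K_\omega=\tfrac12\sqrt\eta\,(L+\omega I)\quad(\omega=\pm1,\pm i),\qquad K_0=\big((1-\eta)I-\eta L^\dagger L\big)^{1/2}.
\end{align}
The operator $K_0-\sqrt{1-\eta}\,I$ has norm $O(\eta)$ and annihilates $\ket0$. So $\operatorname{Var}K_0\le C\eta^2\delta$, and
\begin{align}
\Delta\le C(\eta\delta^p+\eta^2\delta).
\end{align}

Outcome $\omega$ has probability $\frac\eta4(1+\langle L^\dagger L\rangle+2\operatorname{Re}\bar\omega\langle L\rangle)=O(\eta)$. Suppose we measure $t$ blocks, with $\eta t\ge1$. Each of the four counts is binomial, with $2p$th central moment $O((\eta t)^p)$. Linear inversion therefore estimates $(\langle L\rangle,\langle L^\dagger L\rangle)$ with an error whose $2p$th moment is $O((\eta t)^{-p})$.

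The function $\delta h$ has derivative at least $1$, and $h\ge1$. By~\eqref{eq:moments}, the entries $\delta$ and $w\sqrt{1-\delta}$ of $\proj\psi$ are thus Lipschitz functions of $(\langle L\rangle,\langle L^\dagger L\rangle)$. Output a pure state for which this pair is closest to the estimated pair. Its infidelity satisfies $\EX\delta'^p\le(C_2/(\eta t))^p$, for a constant $C_2\ge1$ that does not depend on $\delta$.

Apply Lemma~\ref{lem:schedule} with $N=T/(24mpC_2)$. In batch $k$ use $t_k=\lceil2pC_2\nu_k\rceil$ blocks and strength $\eta_k=C_2x_k/t_k$. At most $T$ copies are used, and $\EX\delta_k^p\le x_k^{-p}$. Batch $k$ has expected disturbance at most $C(x_k/x_{k-1}^p+x_k^2/(\nu_kx_{k-1}))$. Summing gives the upper bound.

\emph{Lower bound.} The proofs of~\eqref{eq:Fsplit}, \eqref{eq:b2} and $F\preceq4tI$ use only that the input is a real unit vector with bounded first and second derivatives. They apply to $\Psi$ and $\Delta_{\rm bl}$, with constants that depend on $m$. Hence~\eqref{eq:s2} and~\eqref{eq:rec2} remain valid. We need a replacement for~\eqref{eq:rec1}.

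For a Kraus operator $K$ and a position $i\le m$, consider the vector polynomial
\begin{align}
W_{K,i}(z)=\big(\bra{e_1}-z\bra{e_0}\big)_i\,K\chi^{\otimes m}.
\end{align}
It has degree at most $p$, and $\Delta=(1+z^2)^{-p}\sum_{y,i}|W_{K_y,i}|^2$. Let $\|K\|_*$ be the Euclidean norm of all coefficients of $W_{K,1},\dots,W_{K,m}$. This is a seminorm of the restriction of $K$ to the symmetric subspace.

If $\|K\|_*=0$, then every $\chi^{\otimes m}$ is an eigenvector of $K$. Any $m+1$ of these vectors form a basis of the symmetric subspace, by the Vandermonde determinant. Any further one therefore has all coordinates nonzero in that basis, which forces all the eigenvalues to coincide. So the seminorm vanishes only on scalars. By equivalence of norms in finite dimension, every $K$ is within $C\|K\|_*$ of a scalar on the symmetric subspace. Subtracting a scalar from $K_y$ changes neither $\dot\alpha_y$ nor $\dot\xi_y$. Thus~\eqref{eq:Fsplit} gives $F\le C\sum_y\|K_y\|_*^2$.

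Let $f$ be a scalar polynomial of degree at most $p$ whose coefficient vector has norm one. Factoring it shows that on $[-1,1]$ we have $|f(z)|\ge c\prod_l|z-z_l|$, where the product is over the roots with $|z_l|\le2$. For $u\le1$, the set $\{|f|\le u\}\cap[-1,1]$ therefore has length at most $Cu^{1/p}$. By~\eqref{eq:sup} and $J\ge1$, we get $\EX_q|f|^2\ge cJ^{-p}$. Apply this to each coordinate of each $W_{K_y,i}$ and sum over the batch. We obtain $F\le CJ^p\,\EX_q\Delta$, and so
\begin{align}\label{eq:blockrec}
\EX J'\le J\big(1+CJ^{m}\,\EX_q\Delta\big).
\end{align}

Since $J\ge1$, this yields the first recursion in~\eqref{eq:recs} with $p=m+1$. Step~4 of Theorem~\ref{th:lower} then gives $1+D\ge c\,\Phi_B^{(p)}(T,\varepsilon)$. Finally, \eqref{eq:blockrec} shows that $\log J$ has drift at most $C\Gamma^m\EX_q\Delta$ until $J$ reaches $\Gamma=G_0^8$. By~\eqref{eq:final}, it does so with probability at least $1/2$. Hence $\frac12\log\Gamma\le\log G_0+C\Gamma^mD$, so $D\ge c$. This completes the proof.
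\end{proof}

\textbf{Remark.} At $\varepsilon=\Theta(1/T)$, the rate in Theorem~\ref{th:block} is bounded exactly when $\sigma_a+2^b=\Omega(\log T)$ for every split $a+b=B$. This is equivalent to
\begin{align}
B\ge\Big(1+\frac{1}{\log_2(m+1)}\Big)\log_2\log_2T-O_m(1).
\end{align}
Blocks of a fixed size shorten the first phase and leave the second unchanged, so asymptotically they save fewer than half of the batches.

\end{document}
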